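\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Smith Consistency Without Anti-Symmetry:\\
Exact Supermajority Thresholds for Convex and Concave Payoffs
in Game-Theoretic LLM Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Game-theoretic alignment trains a large language model (LLM) to play a zero-sum
game whose payoff is a mapping $\Psi$ of the pairwise human preference.
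Shi et al.\ (2025) proved that a mapping continuous at $1/2$ always keeps the Nash
solution inside the Smith set only if it is anti-symmetric. We determine how much
of this guarantee survives without anti-symmetry in the unregularized game.
Our main result assumes that labelers hold rankings and that $\Psi$ is continuous,
integrable, strictly increasing, and either convex or concave. A set of responses
that beats all others by a $\theta$-supermajority is then guaranteed to contain the
support of every Nash solution if and only if $\theta\ge\max\{\tau,1-\tau\}$, where
$\tau=\Psi^{-1}(\int_0^1\Psi)$. For the logarithmic payoff the threshold is $1-1/e$.
Below the threshold we compute the exact worst-case probability that escapes the
set. Under a concave payoff, the unique Nash solution can be a response that a
$\theta$ fraction of labelers rank last. We also characterize Smith consistency
over unrestricted preferences for all real-valued mappings, with no continuity
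assumption. Finally, for an odd panel of $m\ge3$ labelers with rankings, the
logarithmic payoff is Smith consistent exactly when $m\le5$.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly aligned with human preferences by
learning from pairwise comparisons. Reinforcement learning from human feedback
(\texttt{RLHF}) compresses the comparisons into a scalar reward \citep{ouyang},
which cannot represent preference cycles. Nash learning from human feedback
(\texttt{NLHF}) instead solves a two-player zero-sum game \citep{munos}. In this
game, a response $y$ is paid the fraction $\cP(y\succ y')$ of labelers who prefer
it to the opposing response $y'$. \citet{shi} allowed an arbitrary mapping $\Psi$
of this fraction as the payoff. For a fixed prompt, their problem is
\begin{equation}\label{eq:game}
\max_{\pi}\min_{\pi'}\ \E_{y\sim\pi,\;y'\sim\pi'}
\big[\Psi(\cP(y\succ y'))\big].
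\end{equation}

One attraction of \texttt{NLHF} is \emph{Smith consistency}: if every response in
some set beats every response outside it, the aligned model only generates
responses from that set. Among mappings continuous at $1/2$,
\citet[Theorem 4.2]{shi} showed that \eqref{eq:game} has this property exactly
when $\Psi(t)<\Psi(1/2)$ for $t<1/2$ and $\Psi$ is \emph{anti-symmetric}:
\begin{equation}\label{eq:anti}
\Psi(t)+\Psi(1-t)=2\Psi(1/2)\qquad\text{for all }t\in[0,1].
\end{equation}

Natural payoffs violate \eqref{eq:anti}. One is $\Psi(t)=\log t$, the game
counterpart of the log-sigmoid reward transformation of \citet{wang}. Another comes
from position bias, the tendency of a learned judge to favor the response in a
particular slot \citep{zheng}. A judge that adds a constant $c\neq0$ to the logit of
the first response applies the mapping
\begin{equation}\label{eq:bias}
\Psi_c(t)=\frac{e^ct}{1-t+e^ct},
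\end{equation}
which is concave for $c>0$ and convex for $c<0$.

For such payoffs, the known characterization says that Smith consistency fails on
some preference. It does not say how large a majority can be overruled, or how much
probability can be misplaced. Its proof sends the winning margin of the Smith set
to zero. It also uses three-cycles of arbitrary strength, whereas labelers who hold
rankings cannot produce a three-cycle in which all three preferences exceed $2/3$.
This leaves room for much stronger guarantees, and we find their exact extent for
convex and concave payoffs.

\subsection{Summary of Contributions}

All results concern the unregularized problem \eqref{eq:game}, and worst cases are
taken over all finite response sets.
\begin{itemize}
\item For labelers with rankings and a continuous, integrable, strictly increasing
payoff that is convex or concave, we compute the worst-case probability outside a
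set that wins by a $\theta$-supermajority, for every $\theta\in(1/2,1)$
(Theorem~\ref{thm:main}). As $\theta$ falls below the threshold, this probability
jumps from $0$ to $1$ for concave payoffs and grows continuously for convex ones.
\item Over unrestricted preferences, we characterize all real-valued mappings that
are Smith consistent, and all Condorcet consistent mappings that guarantee mixed
solutions (Theorem~\ref{thm:general}). This removes the continuity hypothesis from
Theorems 3.2 and 4.2 of \citet{shi}. For mappings continuous at $1/2$, we show that
anti-symmetry on $(0,1)$ remains necessary even when labelers hold rankings
(Proposition~\ref{prop:necessary}).
\item For a fixed odd panel of labelers with rankings and the payoffs of the first
item, we give one sufficient and one necessary condition for Smith consistency
(Theorem~\ref{thm:panel}). The two do not coincide in general, but they settle the
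logarithmic payoff: it is consistent for three or five labelers and for no larger
odd number (Corollary~\ref{cor:log}).
\end{itemize}
Table~\ref{tab} lists the thresholds for several payoffs.

\begin{table}[htbp]
\centering
\caption{The smallest supermajority that forces every Nash solution into the
winning set. A threshold of $1$ means that no $\theta<1$ suffices.}
\label{tab}
\medskip
\begin{tabular}{ccc}
\toprule
Payoff & Labelers with rankings & Unrestricted preferences\\
\midrule
$\log t$ & $1-1/e$ & $1$\\
$\sqrt t$ & $5/9$ & $3/4$\\
$t^2$ & $1/\sqrt3$ & $1/\sqrt2$\\
Position bias $\Psi_c$ & $(1-e^{-|c|})^{-1}-|c|^{-1}$ & $(1+e^{-|c|})^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The solutions of \texttt{NLHF} are the maximal lotteries of social choice theory
\citep{fishburn,maura}. Their variants with odd, monotone transformations of the
majority margin are classical \citep{fishburn,brandl}. \citet{liu} established Smith
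consistency in the alignment setting. The closest work is \citet{shi}. We reuse
their comparison of the game value with self-play payoffs, and our
Lemma~\ref{lem:stack} generalizes their examples with four and six responses.
Supermajority versions of the Condorcet criterion appear in \citet{baharad}.

One ingredient of our upper bound has a precedent in metric distortion. In
analyzing a maximal lottery $\pi$, \citet{crww} bound the average preference for a
set $A$ over a fixed rival from below by $\pi(A)/2$. See also \citet{cai} for
related estimates. By a standard majorization argument, this bound is equivalent to
the non-strict inequality in Lemma~\ref{lem:uniform}, and we claim no novelty for
that inequality. We prove it by a coupling, which also gives the strict inequality
needed at the threshold. The coupling uses ranks relative to a lottery, as in
\citet{six}, and is inspired by feedback arc set bounds for Eulerian digraphs
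\citep{huang}.

Other recent work studies different properties of preference games. \citet{golz}
determine the utilitarian distortion of \texttt{NLHF}. \citet{holliday} find the
regularization strength at which it becomes monotone, which is three times smaller
for rankings than for arbitrary comparisons. \citet{horwitz} let each player
optimize a risk measure of the preference, which gives a game different from
\eqref{eq:game}. A recent preprint \citep{percentile} connects the percentile
distortion of asymmetric maximal lotteries with the Caccetta--H\"aggkvist
conjecture. We know of no earlier determination of the thresholds or escaping
probabilities studied here.

\section{Preliminaries}

We fix a prompt and a finite set $Y$ of responses. A \emph{preference} assigns
numbers $\cP(y\succ z)\in[0,1]$ with $\cP(y\succ z)+\cP(z\succ y)=1$ for all
$y,z\in Y$. As in \citet{shi}, we exclude ties.

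\begin{assumption}[No-Tie]
If $y\ne z$, then $\cP(y\succ z)\neq1/2$.
\end{assumption}

\begin{definition}[Ranking Preference]
A preference is a \emph{ranking preference} if there is a random strict linear
order $\sigma$ on $Y$ such that
$\cP(y\succ z)=\Pr(y\text{ is above }z\text{ in }\sigma)$ for all $y\ne z$. It is
an \emph{$m$-panel preference} if $\sigma$ can be taken uniform on a list of $m$
orders.
\end{definition}

Every mixture of Bradley--Terry--Luce models is a ranking preference, as one sees
by adding independent Gumbel noise to the rewards and sorting. Both classes in the
definition are closed under restriction to a subset of $Y$.

A \emph{Nash solution} is a maximizer $\pi$ in \eqref{eq:game}. An \texttt{NLHF}
solution is a Nash solution for $\Psi(t)=t$. A nonempty set $S\subseteq Y$ is
\emph{dominant} if $\cP(y\succ z)>1/2$ whenever $y\in S$ and $z\notin S$. Dominant
sets are nested, and the smallest is the \emph{Smith set}. If it has one element,
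that element is the \emph{Condorcet winner}. Problem \eqref{eq:game} is \emph{Smith
consistent} on a class of preferences if, for each preference in the class, every
Nash solution is supported in the Smith set. \emph{Condorcet consistency} requires
this only when there is a Condorcet winner.

\paragraph{Notation.}
We write $x_+=\max\{x,0\}$ and $\Psi_{yz}=\Psi(\cP(y\succ z))$, and we identify a
response with the point mass on it. Against $\pi'$, the policy $\pi$ earns
$\cP_\Psi(\pi,\pi')=\sum_{y,z}\pi(y)\pi'(z)\Psi_{yz}$. We let $v(S)$ be the value of
the game when both players are restricted to $S$. The symmetric part of $\Psi$ is
\[
s(t)=\tfrac12\big(\Psi(t)+\Psi(1-t)\big).
\]
For every policy $\mu$,
\begin{equation}\label{eq:self}
\cP_\Psi(\mu,\mu)=\sum_{y,z}\mu(y)\mu(z)\,s(\cP(y\succ z)).
\end{equation}
This is an average of values of $s$ that puts positive weight on
$s(1/2)=\Psi(1/2)$. If $\pi$ and $\mu$ are optimal for the first and second player
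in the game on $S$, then
\begin{equation}\label{eq:sandwich}
\cP_\Psi(\mu,\mu)\le v(S)\le\cP_\Psi(\pi,\pi).
\end{equation}

\section{Smith Consistency Without Continuity}\label{sec:general}

This section completes the qualitative classification and develops two lemmas that
are used throughout the paper. \citet{shi} observed that certain step functions are
Smith consistent without being anti-symmetric, and left discontinuous mappings
unclassified.
\begin{center}
\emph{Which mappings are Smith consistent when no regularity is assumed?}
\end{center}
The answer uses three conditions, each required for all $u\in[0,1/2)$ and
$t\in[0,1]$:
\begin{gather}
\Psi(u)<\Psi(1/2)\le\Psi(1-u),\label{eq:C}\\
\Psi(u)\le s(t),\label{eq:L}\\
s(t)\le\Psi(1-u).\label{eq:U}
\end{gather}
Condition \eqref{eq:C} characterizes Condorcet consistency
\citep[Theorem 3.1]{shi}.

\begin{theorem}\label{thm:general}
Let $\Psi:[0,1]\to\mathbb R$ be arbitrary, and consider the class of all
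preferences.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:game} is Smith consistent if and only if \eqref{eq:C},
\eqref{eq:L} and \eqref{eq:U} hold.
\item[(ii)] Assume \eqref{eq:C}. Then \eqref{eq:L} holds if and only if, for every
preference without a Condorcet winner, every Nash solution has at least two
responses in its support.
\end{enumerate}
\end{theorem}

Thus the symmetric part of $\Psi$ may vary freely within the gap between the
payoffs for losing and the payoffs for winning. Continuity at $1/2$ closes this gap
and gives \eqref{eq:anti}. For the step functions of \citet{shi}, $s(t)$ is the
midpoint of the gap for all $t\neq1/2$.

One might hope that anti-symmetry is needed only for preferences that rankings
cannot produce. The next result rules this out.

\begin{proposition}\label{prop:necessary}
Let $\Psi:[0,1]\to\mathbb R$ be continuous at $1/2$. If \eqref{eq:game} is Smith
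consistent on ranking preferences, then $s(t)=\Psi(1/2)$ for all $t\in(0,1)$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:general}}

The first lemma turns bounds on game values into a bound on misplaced probability.

\begin{lemma}\label{lem:mass}
Let $S\subseteq Y$ be nonempty, and let $a>b$ satisfy $\Psi_{yz}\ge a$ and
$\Psi_{zy}\le b$ for all $y\in S$ and $z\notin S$. Suppose that $v(Y)>b$ and that
$v(S)\le V$ for some $V>b$. Then every Nash solution $\pi$ satisfies
\[
\pi(Y\setminus S)\le\frac{(V-a)_+}{V-b}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\pi(Y\setminus S)$ and assume $\varepsilon>0$. We have
$\varepsilon<1$, since otherwise $\pi$ earns at most $b<v(Y)$ against any response
in $S$. Let $\pi_S$ be $\pi$ conditioned on $S$, and let
$w=\min_{y\in S}\cP_\Psi(\pi_S,y)$. Then $w\le v(S)\le V$. Playing $\pi$ against a
minimizing response gives
\[
v(Y)\le(1-\varepsilon)w+\varepsilon b.
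\]
Since $b<v(Y)$ and $\varepsilon>0$, this forces $w>v(Y)$. The policy $\pi_S$ earns
at least $\min\{w,a\}$ against every response in $Y$, so $\min\{w,a\}\le v(Y)$.
Hence
\[
a\le v(Y)\le(1-\varepsilon)V+\varepsilon b,
\]
which rearranges to the claim.
\end{proof}

Call a preference on a set $R$ \emph{regular with value $w$} if every row and every
column of its payoff matrix has average $w$. We use two families.

\begin{example}[Circulants]\label{ex:circ}
Let $n\ge3$ be odd and $t\ne1/2$. On $\mathbb Z_n$, put $\cP(i\succ j)=t$ when
$j-i\in\{1,\dots,(n-1)/2\}$. This preference has no Condorcet winner. It is regular
with value $s(t)+(\Psi(1/2)-s(t))/n$.
\end{example}

\begin{example}[Iterated Condorcet Cycles]\label{ex:lex}
Let $m\ge3$ be odd, $r\ge1$, and $R=\mathbb Z_m^r$. Labeler $j\in\mathbb Z_m$ ranks
responses lexicographically by $(y_1+j,\dots,y_r+j)$. Residues are taken in
$\{0,\dots,m-1\}$, and larger is better. Suppose $y$ and $z$ first differ in
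coordinate $\ell$, with $z_\ell-y_\ell\equiv k\in\{1,\dots,m-1\}$. Labeler $j$
prefers $y$ exactly when the residue of $y_\ell+j$ is at least $m-k$, so
$\cP(y\succ z)=k/m$. Each such fraction occurs $(m^r-1)/(m-1)$ times in every row
and every column. This $m$-panel preference is therefore regular with value
\begin{equation}\label{eq:Am}
A_m+\frac{\Psi(1/2)-A_m}{m^r},\qquad\text{where}\quad
A_m=\frac1{m-1}\sum_{k=1}^{m-1}\Psi\Big(\frac km\Big).
\end{equation}
\end{example}

\begin{lemma}\label{lem:stack}
Let $\theta\in(1/2,1]$, $a=\Psi(\theta)$ and $b=\Psi(1-\theta)$, and suppose
$b<\Psi(1/2)\le a$. Let $R$ carry a regular preference with value $w$.
\begin{enumerate}
\item[(i)] Suppose $w<b$. Add a response $z$ with $\cP(y\succ z)=\theta$ for all
$y\in R$. Then $z$ is the unique Nash solution.
\item[(ii)] Suppose $w>a$. Take copies $R_1,\dots,R_k$ of $R$, with
$\cP(y\succ z)=\theta$ for $y\in R_i$, $z\in R_j$ and $i<j$. Then every Nash
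solution satisfies
\[
\pi(R_i)=\frac{(1-\rho)\rho^{i-1}}{1-\rho^k},\qquad\text{where}\quad
\rho=\frac{w-a}{w-b}\in(0,1).
\]
\end{enumerate}
Both constructions preserve the class of ranking preferences. If $m\theta$ is an
integer, they also preserve the class of $m$-panel preferences.
\end{lemma}

\begin{proof}
(i) The response $z$ earns at least $\min\{b,\Psi(1/2)\}=b$ against every response.
Against the uniform policy on $R$, a policy $\pi$ earns $(1-\pi(z))w+\pi(z)b$. This
is less than $b$ unless $\pi(z)=1$.

(ii) For a probability vector $u\in\mathbb R^k$, set
\[
c_j(u)=a\sum_{i<j}u_i+wu_j+b\sum_{i>j}u_i.
\]
We have $c_{j+1}(u)-c_j(u)=(w-b)u_{j+1}-(w-a)u_j$. So the numbers $c_j(u)$ are all
equal exactly when $u$ is the geometric vector in the statement. Call that vector
$x$ and the common value $c$.

The policy that spreads mass $x_i$ uniformly on each $R_i$ earns $c_j(x)=c$ against
every response in $R_j$. Let $\mu$ spread mass $x_{k+1-j}$ uniformly on each $R_j$.
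Against $\mu$, every response in $R_i$ earns $c_{k+1-i}(x)=c$. Hence the game has
value $c$.

Now let $\pi$ be any Nash solution and put $u_i=\pi(R_i)$. Against the uniform
policy on $R_j$, it earns $c_j(u)$, so $c_j(u)\ge c$. Its payoff against $\mu$ is an
average of these numbers with positive weights, and equals $c$. Thus $c_j(u)=c$ for
all $j$, and $u=x$.

For the last assertion, each labeler orders every copy of $R$ as before. A $\theta$
fraction of the labelers arrange the blocks in the stated order, and the rest
arrange the blocks in the reverse order. In (i) the blocks are $R$ and $\{z\}$, so a
$\theta$ fraction rank $z$ last.
\end{proof}

\paragraph{Necessity.}
Assume Smith consistency, and take two responses with $\cP(y_1\succ y_2)=1-u$,
where $u<1/2$. Then $y_1$ is the unique Nash solution. If $\Psi(1-u)<\Psi(1/2)$,
moving a little mass to $y_2$ would increase the worst-case payoff. So
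$\Psi(1-u)\ge\Psi(1/2)$, and the value is $\Psi(1/2)$. Since $y_2$ is not optimal,
$\Psi(u)<\Psi(1/2)$. This proves \eqref{eq:C}.

Now assume \eqref{eq:C}. If \eqref{eq:L} fails at $(u,t)$, then $t\ne1/2$, and a
large circulant has value below $\Psi(u)$. Lemma~\ref{lem:stack}(i) with
$\theta=1-u$ gives a preference with no Condorcet winner whose Nash solution is a
single response outside the Smith set. So \eqref{eq:L} is necessary in both parts.
If \eqref{eq:U} fails at $(u,t)$, then again $t\neq1/2$, and a large circulant has
value above $\Psi(1-u)$. Lemma~\ref{lem:stack}(ii) with $k=2$ puts positive mass
outside the dominant set $R_1$.

\paragraph{Sufficiency.}
Under \eqref{eq:C} and \eqref{eq:L}, equations \eqref{eq:self} and
\eqref{eq:sandwich} give $v(Y)>\Psi(u)$ for every $u<1/2$. A response that loses to
some other response therefore cannot be a Nash solution. This proves (ii).

Assume \eqref{eq:U} as well, and suppose the Smith set $S$ is not all of $Y$. Let
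$a=\min\Psi_{yz}$ and $b=\max\Psi_{zy}$, both taken over $y\in S$ and $z\notin S$.
Then $a>b$ by \eqref{eq:C}, and we have just shown that $v(Y)>b$. By
\eqref{eq:self}, \eqref{eq:sandwich} and \eqref{eq:U}, we also have $v(S)\le a$.
Lemma~\ref{lem:mass} with $V=a$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}

Every preference on two responses is a ranking preference, so \eqref{eq:C} holds by
the argument above. Every regular ranking preference must then have value
$w=\Psi(1/2)$. Otherwise, continuity gives $\theta>1/2$ with $w<\Psi(1-\theta)$ or
$w>\Psi(\theta)$, and Lemma~\ref{lem:stack} contradicts Smith consistency.

Fix an odd $m\ge3$ and $0<x\le1/(2m)$. With probability $2mx$, draw a random labeler
from Example~\ref{ex:lex} with $r=1$. Otherwise, draw a uniformly random order. The
resulting preference is regular, and its off-diagonal entries are $1/2+(2k-m)x$ for
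$1\le k\le m-1$. Writing $d(x)=s(1/2+x)-\Psi(1/2)$, we obtain
\[
d(x)+d(3x)+\dots+d((m-2)x)=0.
\]
Subtract the same identity for $m-2$, which is an empty sum when $m=3$. This gives
$d((m-2)x)=0$, so $d$ vanishes on $(0,1/2-1/m]$. Let $m\to\infty$ and use
$s(t)=s(1-t)$. \qed

\section{Exact Supermajority Thresholds}\label{sec:main}

By Proposition~\ref{prop:necessary}, rankings do not restore Smith consistency. In
this section we show that they do limit how badly it fails. We first define a
measure of failure and then state the main theorem, which is proved in
Section~\ref{sec:proof-main}.

\begin{definition}[Leakage]
For $\theta\in(1/2,1)$, a nonempty set $S$ is \emph{$\theta$-dominant} if
$\cP(y\succ z)\ge\theta$ for all $y\in S$ and $z\notin S$. The \emph{leakage}
$L_\Psi(\theta)$ is the supremum of $\pi(Y\setminus S)$ over all ranking preferences
on finite sets $Y$, all $\theta$-dominant sets $S$, and all Nash solutions $\pi$.
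\end{definition}

Smith consistency on ranking preferences says that $L_\Psi(\theta)=0$ for all
$\theta\in(1/2,1)$.
\begin{center}
\emph{How large a majority can the game overrule, and by how much?}
\end{center}

\begin{assumption}\label{ass:shape}
The mapping $\Psi$ is continuous and strictly increasing on $[0,1]$, is convex or
concave, and is not affine. A concave $\Psi$ may tend to $\Psi(0)=-\infty$, provided
that it is integrable. In that case we consider only preferences with no unanimous
comparison, so that all payoffs are finite.
\end{assumption}

Increasing affine mappings give the \texttt{NLHF} game and have no leakage.

\begin{theorem}[Exact Leakage]\label{thm:main}
Under Assumption~\ref{ass:shape}, let
\[
I=\int_0^1\Psi(t)\,dt,\qquad \tau=\Psi^{-1}(I),\qquad \theta\in(1/2,1).
\]
\begin{enumerate}
\item[(i)] If $\Psi$ is concave, then $\tau<1/2$ and
\[
L_\Psi(\theta)=\begin{cases}0,&\theta\ge1-\tau,\\ 1,&\theta<1-\tau.\end{cases}
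\]
For $\theta<1-\tau$, there is a ranking preference whose unique Nash solution is a
single response that a $\theta$ fraction of the labelers rank last.
\item[(ii)] If $\Psi$ is convex, then $\tau>1/2$ and
\[
L_\Psi(\theta)=\frac{(I-\Psi(\theta))_+}{I-\Psi(1-\theta)}.
\]
\item[(iii)] If $\Psi$ is concave, then for every ranking preference, every Nash
solution $\pi$ and every response $z$, we have $\E_{y\sim\pi}\cP(y\succ z)>\tau$.
No larger constant has this property.
\item[(iv)] If the leakage is taken over all preferences, the formulas in (i) and
(ii) hold with $I$ replaced by $(\Psi(0)+\Psi(1))/2$, including in the definition
of $\tau$.
\end{enumerate}
\end{theorem}

For $\Psi(t)=\log t$ we have $\tau=1/e$. When labelers hold rankings, a set that
wins all comparisons with outside responses by $64\%$ always receives all the
probability. Yet the same game can put all its probability on a response that $63\%$
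of labelers rank last. For convex payoffs the leakage is continuous at the
threshold, but it still tends to $1$ as $\theta\downarrow1/2$.

The position bias mapping \eqref{eq:bias} is an affine function of
$1/(1+(e^c-1)t)$, whose integral is $c/(e^c-1)$. Hence $\tau=1/c-1/(e^c-1)$, which
gives the last row of Table~\ref{tab}. For small $c$, the threshold is
$1/2+|c|/12+O(|c|^3)$ for rankings and $1/2+|c|/4+O(|c|^3)$ for unrestricted
preferences.

The shape assumption cannot simply be dropped. The increasing mapping
$\Psi(t)=t+(\cos2\pi t+\cos4\pi t)/20$ has $\tau=1/2$, but by
Proposition~\ref{prop:necessary} it has positive leakage for some $\theta>1/2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Lemmas~\ref{lem:mass} and \ref{lem:stack} reduce the problem to finding the extreme
values of the game. We bound these by letting one player use the solution of the
ordinary \texttt{NLHF} game. As noted in the introduction, the non-strict part of
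the next lemma is a reformulation of a bound of \citet{crww}.

\begin{lemma}\label{lem:uniform}
Let $\pi$ be an \textup{\texttt{NLHF}} solution of a ranking preference, and let
$z\in Y$. One can couple $y\sim\pi$ with a uniform variable $U$ on $(0,1)$ so that
\begin{equation}\label{eq:couple}
\cP(y\succ z)\ge\E[U\mid y]>0.
\end{equation}
Consequently, every continuous, integrable, concave, nondecreasing
$g:(0,1]\to\mathbb R$ satisfies
\begin{equation}\label{eq:sosd}
\E_{y\sim\pi}\,g(\cP(y\succ z))\ge\int_0^1g(t)\,dt.
\end{equation}
The inequality \eqref{eq:sosd} is strict if $\pi(z)>0$ and $g$ is not affine.
\end{lemma}

\begin{proof}
Let $\sigma$ be the random order that induces the preference. For $x\in Y$, define
\[
r_\sigma(x)=\pi(\{x':x'\text{ is below }x\text{ in }\sigma\})+\tfrac12\pi(x),
\qquad
\beta(x)=\E\,r_\sigma(x)=\sum_{x'}\pi(x')\cP(x\succ x').
\]
The \texttt{NLHF} game has value $1/2$, so $\beta(x)\le1/2$ for all $x$. Since
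$\sum_x\pi(x)\beta(x)=1/2$, equality holds on the support of $\pi$.

Draw $\sigma$, $y\sim\pi$, and a uniform $\xi\in(-1/2,1/2)$ independently, and set
\[
Q=r_\sigma(y)+\xi\pi(y),\qquad U=(r_\sigma(z)-Q)\bmod1.
\]
For fixed $\sigma$, the intervals of length $\pi(x)$ centered at $r_\sigma(x)$ tile
$[0,1]$. So $Q$ is uniform given $\sigma$, and hence $U$ is uniform.

If $y\ne z$, then $Q>r_\sigma(z)$ exactly when $y$ is above $z$. Therefore
\[
U=r_\sigma(z)-r_\sigma(y)-\xi\pi(y)+\mathbf 1\{y\text{ is above }z\text{ in }\sigma\}.
\]
Averaging over $\sigma$ and $\xi$ gives
\[
\E[U\mid y]=\beta(z)-\tfrac12+\cP(y\succ z)\le\cP(y\succ z).
\]
Given $y=z$, the variable $U$ is uniform on $(0,h)\cup(1-h,1)$ with $h=\pi(z)/2$.
Its mean is then $1/2=\cP(z\succ z)$. This proves \eqref{eq:couple}.

Monotonicity and Jensen's inequality give
$g(\cP(y\succ z))\ge\E[g(U)\mid y]$, and \eqref{eq:sosd} follows. If $g$ is not
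affine, then $g(t)+g(1-t)<2g(1/2)$ for all small $t>0$. Jensen's inequality is then
strict on the event $y=z$, which has probability $\pi(z)$.
\end{proof}

\begin{lemma}\label{lem:value}
Under Assumption~\ref{ass:shape}, every ranking preference satisfies
\[
I<v(Y)\le\Psi(1/2)\quad\text{if $\Psi$ is concave},\qquad
\Psi(1/2)\le v(Y)\le I\quad\text{if $\Psi$ is convex}.
\]
In both cases, there are regular ranking preferences whose values tend to $I$.
\end{lemma}

\begin{proof}
We have $s\le\Psi(1/2)$ in the concave case and $s\ge\Psi(1/2)$ in the convex case.
The comparisons with $\Psi(1/2)$ then follow from \eqref{eq:self} and
\eqref{eq:sandwich}.

Let $\Psi$ be concave and let $\mu$ be optimal for the second player. Let $\pi$ be
an \texttt{NLHF} solution of the preference restricted to the support of $\mu$. By
Lemma~\ref{lem:uniform}, $\cP_\Psi(\pi,z)\ge I$ for every $z$ in that support, with
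strict inequality when $\pi(z)>0$. Thus $v(Y)\ge\cP_\Psi(\pi,\mu)>I$.

Let $\Psi$ be convex and let $\pi$ be an \texttt{NLHF} solution on $Y$. Apply
\eqref{eq:sosd} to the concave increasing function $g(t)=-\Psi(1-t)$. It gives
$\cP_\Psi(z,\pi)\le I$ for every $z$, so $v(Y)\le I$.

Finally, monotonicity gives
\[
\int_0^{1-1/m}\Psi(t)\,dt\le\frac1m\sum_{k=1}^{m-1}\Psi\Big(\frac km\Big)
\le\int_{1/m}^1\Psi(t)\,dt.
\]
So the values \eqref{eq:Am} with $r=1$ tend to $I$ as the odd number $m$ grows.
\end{proof}

We now prove the theorem. Put $a=\Psi(\theta)$ and $b=\Psi(1-\theta)$, so that
$b<\Psi(1/2)<a$. Every $\theta$-dominant set $S$ satisfies the payoff hypotheses of
Lemma~\ref{lem:mass} with these numbers. Lemma~\ref{lem:value} applies to both $Y$
and $S$. The claims $\tau<1/2$ and $\tau>1/2$ follow from the strict form of
Jensen's inequality.

\paragraph{Part (i).}
If $\theta\ge1-\tau$, then $v(Y)>I\ge b$ and $v(S)\le\Psi(1/2)$.
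Lemma~\ref{lem:mass} with $V=\Psi(1/2)$ gives $\pi(Y\setminus S)=0$. If
$\theta<1-\tau$, then $I<b$, so some regular ranking preference has value below
$b$. Lemma~\ref{lem:stack}(i) gives the required example, in which $R$ is
$\theta$-dominant.

\paragraph{Part (ii).}
Here $v(Y)\ge\Psi(1/2)>b$ and $v(S)\le I$. Lemma~\ref{lem:mass} with $V=I$ gives
the upper bound. For the lower bound we may assume $I>a$. Apply
Lemma~\ref{lem:stack}(ii) to a regular ranking preference with value $w>a$. The set
$R_1$ is $\theta$-dominant, and the mass outside it tends to $(w-a)/(w-b)$ as
$k\to\infty$. Now let $w\to I$.

\paragraph{Part (iii).}
By concavity,
\[
\Psi\big(\E_{y\sim\pi}\cP(y\succ z)\big)\ge\cP_\Psi(\pi,z)\ge v(Y)>I.
\]
In the example from part (i), the Nash solution has win rate $1-\theta$ against
every other response. This tends to $\tau$ as $\theta\uparrow1-\tau$.

\paragraph{Part (iv).}
The function $s$ is symmetric about $1/2$ and is concave or convex with $\Psi$. Its
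values therefore lie between $s(0)$ and $s(1/2)$, and these two differ because
$\Psi$ is not affine. By \eqref{eq:self} and \eqref{eq:sandwich}, the inequalities
of Lemma~\ref{lem:value} hold for all preferences with $s(0)$ in place of $I$. The
values in Example~\ref{ex:circ} approach $s(0)$ when $n\to\infty$ and then
$t\downarrow0$. The proofs of (i) and (ii) now apply unchanged. If
$s(0)=-\infty$, then $\tau=0$ and only the second case of (i) occurs. \qed

\section{Smith Consistency for Finite Panels}\label{sec:panel}

With an odd number $m$ of labelers, every majority is at least $(m+1)/(2m)$. A
payoff that is not anti-symmetric can therefore be fully Smith consistent when the
panel is small.
\begin{center}
\emph{For how many labelers does a given payoff remain Smith consistent?}
\end{center}
We sharpen Lemma~\ref{lem:uniform} using the fact that vote counts are integers.
Let $W_3$ be uniform on $\{1,2\}$. For odd $m\ge5$, let
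\[
\Pr(W_m=k)=\begin{cases}
2/m,&k\in\{1,m-1\},\\
1/(2m),&k\in\{2,m-2\},\\
1/m,&3\le k\le m-3.
\end{cases}
\]
Put $B_m=\E\,\Psi(W_m/m)$, and recall $A_m$ from \eqref{eq:Am}.

\begin{theorem}\label{thm:panel}
Under Assumption~\ref{ass:shape}, let $m\ge3$ be odd, and put
$a=\Psi(\frac{m+1}{2m})$ and $b=\Psi(\frac{m-1}{2m})$. On $m$-panel preferences,
problem \eqref{eq:game} is Smith consistent if $b<B_m<a$, and only if
$b\le A_m\le a$.
\end{theorem}

\begin{corollary}\label{cor:log}
Let $m\ge3$ be odd. Let $\Psi(t)=\log t$, or let $\Psi$ be any concave mapping that
satisfies Assumption~\ref{ass:shape} and equals $\log t$ on $[1/m,1]$. Then
\eqref{eq:game} is Smith consistent on $m$-panel preferences if and only if
$m\le5$.
\end{corollary}

The second option allows a finite value of $\Psi(0)$, and so covers panels with
unanimous comparisons.

\subsection{Proof of Theorem~\ref{thm:panel}}

If $A_m<b$ or $A_m>a$, the value in \eqref{eq:Am} satisfies the same inequality for
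large $r$. Lemma~\ref{lem:stack} with $\theta=(m+1)/(2m)$ then gives an $m$-panel
preference that violates Smith consistency.

For sufficiency, let $\pi$ be an \texttt{NLHF} solution of an $m$-panel preference,
and let $g$ be as in Lemma~\ref{lem:uniform}. We claim that, for every $z$,
\begin{equation}\label{eq:panel}
\E_{y\sim\pi}\,g(\cP(y\succ z))\ge\E\,g(W_m/m).
\end{equation}
If all labelers prefer some $z'$ to $z$, then $\cP(y\succ z)\ge\cP(y\succ z')$ for
every $y$. Repeating this replacement, we may assume that no response is
unanimously preferred to $z$. Let $N=m\,\cP(y\succ z)$ with $y\sim\pi$. Then $N$ is
an integer or equals $m/2$. It is less than $m$ by the choice of $z$, and positive
by \eqref{eq:couple}. Hence $1\le N\le m-1$.

Applying \eqref{eq:sosd} to $t\mapsto mt$ and $t\mapsto-(\ell-mt)_+$ gives
\begin{equation}\label{eq:hinge}
\E N\ge\frac m2,\qquad
\E(\ell-N)_+\le\frac{\ell^2}{2m}\quad\text{for integers }2\le\ell\le m-2.
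\end{equation}
The variable $W_m$ satisfies all of these with equality. Its mean is $m/2$ by
symmetry. For $m\ge5$ we have $\E(2-W_m)_+=2/m$, and for $2\le\ell\le m-3$,
\[
\E(\ell+1-W_m)_+-\E(\ell-W_m)_+=\Pr(W_m\le\ell)=\frac{2\ell+1}{2m}.
\]

Let $\hat g$ be the piecewise linear interpolant of $k\mapsto g(k/m)$ at
$k=1,\dots,m-1$. It is concave and nondecreasing, so on $[1,m-1]$ it has the form
\[
\hat g(x)=c_0+c_1x-\sum_{\ell=2}^{m-2}c_\ell(\ell-x)_+,
\qquad c_1,\dots,c_{m-2}\ge0.
\]
Concavity also gives $g(x/m)\ge\hat g(x)$ on this interval. By \eqref{eq:hinge},
\[
\E\,g(N/m)\ge\E\,\hat g(N)\ge\E\,\hat g(W_m)=\E\,g(W_m/m),
\]
which proves \eqref{eq:panel}.

Let $S$ be the Smith set. It satisfies the payoff hypotheses of
Lemma~\ref{lem:mass} with the given $a$ and $b$. If $\Psi$ is concave,
\eqref{eq:panel} gives $v(Y)\ge B_m>b$, and Lemma~\ref{lem:value} gives
$v(S)\le\Psi(1/2)<a$. If $\Psi$ is convex, Lemma~\ref{lem:value} gives
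$v(Y)\ge\Psi(1/2)>b$. In that case, apply \eqref{eq:panel} on $S$ with
$g(t)=-\Psi(1-t)$. Since $m-W_m$ has the same law as $W_m$, we get
$v(S)\le B_m<a$. In both cases, Lemma~\ref{lem:mass} with $V=a$ shows that every
Nash solution is supported in $S$. \qed

\subsection{Proof of Corollary~\ref{cor:log}}

For $m=3$, we have $B_3=(a+b)/2\in(b,a)$. For $m=5$, Jensen's inequality gives
$B_5\le\Psi(1/2)<a$, and
\[
B_5+\log5=\tfrac1{10}\log(2\cdot3\cdot4^4)=\tfrac1{10}\log1536
>\tfrac1{10}\log1024=b+\log5.
\]
For $m\ge7$, put $k=m-1$. The inequality $A_m<b$ is equivalent to $k!<(k/2)^k$. It
holds at $k=6$ because $720<729$. Passing from $k$ to $k+1$ multiplies the left side
by $k+1$ and the right side by $(k+1)(1+1/k)^k/2\ge k+1$. So it holds for all
$k\ge6$, and Theorem~\ref{thm:panel} gives the result. \qed

\section{Conclusions}

For the increasing convex and concave payoffs of Assumption~\ref{ass:shape}, the
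loss of Smith consistency can be measured exactly. When labelers hold rankings, the
critical supermajority is determined by the average of the payoff over $[0,1]$. For
unrestricted preferences, it is determined by the average of the two endpoint
values. The same reduction to game values classifies all Smith consistent mappings
over unrestricted preferences, with no regularity assumption.

Three problems remain. First, Theorem~\ref{thm:panel} leaves a gap between $A_m$
and $B_m$ for general payoffs. We do not know whether $A_m$ is the extreme game
value over $m$-panel preferences. For a payoff that rewards only wins by at least
$m-1$ labelers, this question is an instance of the Caccetta--H\"aggkvist
conjecture, because such wins form no directed cycle shorter than $m$. Second, we
have not determined the threshold on ranking preferences for payoffs that are
neither convex nor concave. Third, our extremal examples use a growing number of
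responses and no regularization. The exact leakage with few responses, or with a
penalty toward a reference model, is open.

\end{document}
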